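\documentclass[11pt]{article}
\usepackage{a4wide,latexsym,amsmath,amssymb}

\title{Mountain Passes and High-Order Taylor Models in Banach Spaces:\\
Sharp Evaluation Complexity and the Limits of Mesh Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\boxit}[1]{\par\medskip\noindent\framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\llem}[2]{\boxit{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lthm}[2]{\boxit{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\calV}{{\cal V}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calR}{{\cal R}}
\newcommand{\R}{\mathbb{R}}
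\newcommand{\im}{\mathrm{i}}
\newcommand{\pd}[1]{\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of evaluations needed to find an approximate
first-order point of mountain pass type in a Banach space, using derivatives up
to order $p$. For minimization, H\"older continuity of the $p$-th derivative
gives a dimension-independent bound for every $p$. It is shown that, for mountain
passes, such a bound exists if and only if $p\le3$. For $p\ge4$, the worst-case
cost at a fixed accuracy in $\R^d$ lies between multiples of $d/\log d$ and of
$d$. If all derivatives up to order $p+1$ are bounded, dimension independence is
restored, and the complexity is $\Theta(\epsilon^{-7/3-1/p})$ for every $p\ge3$.
This holds in every infinite-dimensional Banach space, for both deterministic and
randomized algorithms.
\end{abstract}

\section{Introduction}

Methods using Taylor models of degree $p$ find a point with gradient norm at most
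$\epsilon$ in $\calO(\epsilon^{-(p+1)/p})$ evaluations \cite{BGMST}, and no
algorithm does better \cite{CDHS}. Gratton, Jerad and Toint \cite{GJT} proved the
H\"older version of this bound in uniformly smooth Banach spaces (see \cite{GT}
for non-smooth norms). Their theorem expresses mesh independence. For every $p$,
the only smoothness constant that matters is that of the $p$-th derivative, and
the bound does not deteriorate when a discretization is refined.

That theory reaches first-order points by descent. In many infinite-dimensional
problems, however, the first-order points of interest are not minimizers. A
standard example is
\[
f(u)=\int_\Omega \tfrac12|\nabla u|^2-\tfrac14u^4,\qquad u\in H^1_0(\Omega),
\]
with $\Omega\subset\R^3$ bounded. Its only local minimizer is zero, and a
nontrivial first-order point is supplied by the mountain pass theorem \cite{AR}.
Its third derivative is globally Lipschitz continuous, while its gradient and
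Hessian are not. It is thus natural to ask whether the mesh independence of
high-order methods extends to mountain passes.

Numerical mountain pass methods include those of Choi and McKenna \cite{CM} and
of Lewis and Pang \cite{LP}. The closest to ours is that of Barutello and
Terracini \cite{BT}, who bisect a path according to the destination of descent
trajectories and prove convergence in Hilbert spaces. We know of no published
worst-case bound for models of degree three or more. The exponential lower bound
of \cite{BCCH} concerns a different problem, constrained min-max optimization.

The difficulty with high-order models is that an algorithm must push down a path
and not only a point. A polynomial model may turn a short path into an extremely
long one, even inside a small ball. We show that cubic polynomials always leave a
shortcut, and that quartic polynomials need not.

\medskip\noindent
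{\bf Contributions.} Our subject is the case $p\ge3$.
\begin{itemize}
\item If $p\le3$ and the $p$-th derivative is $\beta$-H\"older continuous, then
$\calO(\epsilon^{-2(p+\beta)/(p+\beta-1)})$ evaluations suffice in every Banach
space (Theorem~\ref{upper}). This gives $\calO(\epsilon^{-8/3})$ for the example
above.
\item If $p\ge4$, the same assumption gives no bound at all in any
infinite-dimensional space. In $\R^d$, the cost at a fixed accuracy grows
linearly with $d$, up to a logarithm (Theorems~\ref{mesh} and \ref{meshup}).
\item If $p\ge3$ and both the third and the $p$-th derivatives are Lipschitz
continuous, then $\calO(\epsilon^{-7/3-1/p})$ evaluations suffice. This order is
optimal, even if all derivatives up to order $p+1$ are bounded and the algorithm
is randomized (Theorem~\ref{lower}).
\end{itemize}

\noindent
{\bf Outline.} Section~\ref{s-cubic} studies sublevel sets of cubic polynomials.
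Section~\ref{s-algo} states the problem and the algorithm, whose complexity is
analyzed in Section~\ref{s-upper}. Sections~\ref{s-mesh} and \ref{s-lower} contain
the lower bounds, and Section~\ref{s-disc} a short discussion.

\medskip\noindent
{\bf Notation.} $\calV$ is a real Banach space and $\calB(x,r)$ a closed ball. We
write $\|\cdot\|$ for the norm of $\calV$ and for the induced norms of linear and
multilinear forms. The space $\R^d$ is Euclidean. We write $f\in\calC^{p,\beta}$,
with $\beta\in(0,1]$ and constant $L$, if $f$ is $p$ times Fr\'echet
differentiable and $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta$ for all
$x,y$. The Taylor polynomial $T$ of degree $p$ at $a$ then satisfies
\begin{equation}\label{taylor}
|f(x)-T(x)|\le L\|x-a\|^{p+\beta},\qquad
\|\nabla f(x)-\nabla T(x)\|\le L\|x-a\|^{p+\beta-1}.
\end{equation}
Finally, $S$ is a fixed nondecreasing $C^\infty$ function equal to $0$ on
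$(-\infty,0]$ and to $1$ on $[1,\infty)$.

\section{Sublevel sets of cubic polynomials}\label{s-cubic}

We begin with a bound that does not depend on the dimension. The nonsingular case
in its proof is the classical B\'ezout argument for real cubics.

\llem{eight}{If $T$ is a polynomial of degree at most three on $\R^n$, then
$\{T<0\}$ has at most eight connected components.}

\begin{pf}
We first show by induction on $n$ that $\{C<0\}$ has at most four components when
$C$ is a cubic form. This is clear for $n\le2$, so let $n\ge3$.

Suppose that $\nabla C(v)=0$ for some $v\ne0$. Then $C(x+tv)=C(x)+tQ(x)$ for
$x\perp v$, where $Q$ is a quadratic form. If $Q=0$, we use the induction
hypothesis. Otherwise $\{C<0,\,Q\ne0\}$ is dense in $\{C<0\}$ and homeomorphic to
$\{Q\ne0\}\times(-\infty,0)$, which has at most four components.

Suppose next that there is no such $v$. The zero set of $C$ on the unit sphere is
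then a smooth hypersurface, and each of its components separates the sphere.
These components are therefore the edges of a finite tree, whose vertices are the
complementary regions. The antipodal map acts on this tree and changes the sign
of $C$. It fixes no vertex, so it exchanges the two ends $\pm O$ of some edge. If
there were more than four regions, two regions other than $O$ would lie on the
side of $O$. A great circle meeting both would also meet their antipodes and
$\pm O$. It would cross at least five edges twice each, whereas a nonzero binary
cubic has at most six zeros on a circle. This proves the claim on forms.

Now let $C(x_0,x)$ be the cubic form with $C(1,x)=T(x)$, and let $U=\{C<0\}$. We
must count the components of $U\cap\{x_0>0\}$. Each of them is either a component
of $U$ or has a limit point in $U\cap\{x_0=0\}$. Each component of the latter set
is adjacent to exactly one of them. Their number is thus at most $4+4$.
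\end{pf}

The next lemma is the quantitative version we need. It assumes no bound on the
coefficients of the polynomial.

\llem{nine}{There is an absolute constant $\kappa\ge1$ with the following
property. Let $T$ be a continuous polynomial of degree at most three on $\calV$,
and let $w_1,\dots,w_9$ satisfy
\[
T(w_i)\le-1,\qquad |\pd{\nabla T(w_i),w_k-w_i}|\le128\qquad\mbox{for all } i,k.
\]
Then two of these nine points are joined in $\{T\le-\frac12\}$ by a path of length
at most $\kappa\max_{i,k}\|w_i-w_k\|$.}

\begin{pf}
Compose $T$ with $\mu\mapsto\sum\mu_iw_i$. We may then assume that $T$ is the
restriction of a cubic form to $\{\mu\in\R^9\mid\sum\mu_i=1\}$ and that $w_i$ is
the coordinate vector $e_i$. Suppose the lemma is false, and take a sequence of
such polynomials, the $n$-th of which admits no suitable path of length at most
$n$. We show that their coefficients are bounded.

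Cubic Hermite interpolation gives, for $t\in[0,1]$,
\[
T((1-t)e_i+te_k)\le-1+128t+(T(e_k)+1)t^2.
\]
The right-hand side is at most $-\frac12$ if $T(e_k)$ is sufficiently negative, so
the values $T(e_k)$ are bounded. These are the coefficients of $\mu_k^3$. The
coefficient of $\mu_i^2\mu_k$ is $3T(e_i)+\pd{\nabla T(e_i),e_k-e_i}$, and is
therefore bounded too.

Let $c$ be the coefficient of $\mu_i\mu_k\mu_l$, with distinct indices. Join $e_i$
to $e_k$ by two segments, through $(e_i+e_k+e_l)/3$ if $c<0$ and through
$e_i+e_k-e_l$ if $c>0$. On this path, $c\mu_i\mu_k\mu_l$ is negative except at the
ends. The rest of $T$ is uniformly Lipschitz there, and at most $-1$ at the ends.
Hence $T\le-\frac12$ on the path when $|c|$ is large, so $c$ is bounded.

A subsequence therefore converges to some $T_\infty$ with $T_\infty(e_i)\le-1$. By
Lemma~\ref{eight}, two of the $e_i$ are joined by a polygon in
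$\{T_\infty<-\frac34\}$. This polygon is suitable for all late terms of the
subsequence, which is a contradiction.
\end{pf}

\section{A mountain pass algorithm in Banach spaces}\label{s-algo}

Our assumptions are the following.

\medskip\noindent
{\bf AS.1} $f\in\calC^{p,\beta}$, with constant $L\ge1$.

\medskip\noindent
{\bf AS.2} We are given a continuous function $Y:\calV\to\R$, a number $\Delta>0$
and a polygonal path $\gamma$ of length $\lambda$ from $x_-$ to $x_+$, such that
\[
Y(x_-)<0<Y(x_+),\quad f(x_\pm)<0,\quad f\ge0\mbox{ on }\{Y=0\},\quad
f\le\Delta\mbox{ on }\gamma.
\]

\noindent
{\bf AS.3} $f\in\calC^{q,\nu}$ for some $1\le q\le\min[p,3]$, with constant
$L_0\ge1$.

\medskip
AS.1 is the smoothness assumption of \cite{GJT}, and AS.2 replaces boundedness
from below. After a constant is subtracted from $f$, the setting of \cite{AR}
corresponds to $Y(x)=\|x\|-r$. Note that AS.1 implies AS.3 when $p\le3$.

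For $0<\epsilon\le\min[1,\Delta]$, we call $x$ an \emph{$\epsilon$-pass} if
\begin{equation}\label{pass}
\|\nabla f(x)\|\le\epsilon\quad\mbox{and}\quad-\epsilon\le f(x)\le\Delta.
\end{equation}
Such points are what the mountain pass theorem provides without compactness
\cite{Wil}. An \emph{evaluation} returns $f$ and its first $p$ derivatives at one
point. As in \cite{GJT}, computations on a Taylor model are not counted. The
constants in our assumptions are known, and we set
\[
N=\Delta L^{\frac1{p+\beta-1}}\epsilon^{-\frac{p+\beta}{p+\beta-1}},\qquad
N_0=\Delta L_0^{\frac1{q+\nu-1}}\epsilon^{-\frac{q+\nu}{q+\nu-1}}.
\]
In this section and the next, implied constants depend only on $p,\beta,q,\nu$.

\subsection{Descent curves and brackets}

A \emph{descent curve} is a rectifiable curve along which $f$ decreases at a rate
of at least $\epsilon/4$ per unit length, and which ends at a point where
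$f\le-\epsilon/4$. Its \emph{sign} is the sign of $Y$ at that point, which is
nonzero by AS.2.

\llem{descent}{Suppose that AS.1 and AS.2 hold and that $f(x)\le\Delta$. Then
$\calO(N)$ evaluations produce either an $\epsilon$-pass or a descent curve
starting at $x$.}

\begin{pf}
Let $\rho_1=(\epsilon/(8L))^{1/(p+\beta-1)}$, and let $T$ be the model of degree
$p$ at $x$. Both errors in \eqref{taylor} are at most $\epsilon/8$ on
$\calB(x,\rho_1)$. We build a polygon of length $\rho_1$ from $x$, with equal
sides so short that $\nabla T$ varies by at most $\epsilon/8$ on each.

At a vertex $z$, stop if $T(z)<-\epsilon/2$, since then $f(z)\le-\epsilon/4$.
Otherwise, if $\|\nabla T(z)\|\le\epsilon/2$, then $z$ is an $\epsilon$-pass. In
the remaining case, continue along a unit vector $s$ with
$\pd{\nabla T(z),s}<-\epsilon/2$. Along this side $f$ decreases at rate at least
$\epsilon/4$. When the length $\rho_1$ is reached, evaluate a new model and
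repeat. At most $2+4(\Delta+\epsilon)/(\epsilon\rho_1)$ models are needed.
\end{pf}

To \emph{sign} a point means to apply this lemma, terminating the whole algorithm
if an $\epsilon$-pass is found. A path is \emph{crossing} if descent curves of
opposite signs are known from its two ends. The path and these curves together
meet $\{Y=0\}$, so
\begin{equation}\label{cross}
\max f\ge0\quad\mbox{on every crossing path}.
\end{equation}
With $\kappa_1=4\kappa+4$, define
\[
\rho=\frac1{3\kappa_1}\Big(\frac{\epsilon}{96\kappa_1L_0}\Big)^{\frac1{q+\nu-1}},
\qquad R_j=3\cdot2^j\rho,\qquad D_j=16^j\,\frac{\epsilon\rho}8\qquad(j\ge0).
\]
A \emph{bracket of level $\ell$} is a crossing path of length at most $\rho$,
possibly a single point, on which $f\le\ell$. As in \cite{BT}, we \emph{bisect} a
crossing path by repeatedly signing its midpoint and keeping a crossing half. A
path of length $\lambda'$ yields a bracket after at most
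$\lceil\log_2(1+\lambda'/\rho)\rceil$ signings.

Let $T$ be the model of degree $q$ at $a$. By \eqref{taylor},
\begin{equation}\label{errors}
|f-T|\le\frac{D_j}4\quad\mbox{and}\quad\|\nabla f-\nabla T\|\le\frac{D_j}{4R_j}
\quad\mbox{on }\calB(a,\kappa_1R_j).
\end{equation}
For $j=0$ this follows from the choice of $\rho$. It persists for $j>0$ because
$q+\nu\le4$.

\subsection{The {\sf MP$p$-BS} algorithm}

For each $\tau>0$ there is a locally Lipschitz vector field $X$ on $\calV$ with
\[
\|X\|\le1,\qquad\pd{\nabla T,X}\le-\tfrac\tau2\|X\|,\qquad
\pd{\nabla T,X}\le-\tfrac\tau2\ \mbox{ wherever }\|\nabla T\|\ge\tau.
\]
This is the usual pseudo-gradient construction \cite{Wil}. The conditions are
convex in $X$ and are met locally by a constant vector, so a locally Lipschitz
partition of unity gives $X$.

To \emph{deform} a crossing path with parameters $(\tau,t)$, we replace it by its
image under the flow of $X$ at time $t$, and sign the two new ends. We verify
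below that $f$ decreases at rate at least $\epsilon/4$ along the trajectories
used. If a new end has a sign different from that of the old end $e$, then $e$
has descent curves of both signs. In that case the algorithm goes directly to
Step~4 with the bracket $\{e\}$. Otherwise the new path is crossing.

Given $\ell$ and $j$, two points are \emph{linked} if they are joined in
$\{T\le\ell-D_j/2\}$ by a path of length at most $(4\kappa+2)R_j$.

\boxit{\medskip{\bf Algorithm 3.1: Mountain pass search in a Banach space ({\sf MP$p$-BS})}
\begin{description}
\item[Step 0: Initialization.] Sign $x_\pm$, bisect $\gamma$ to obtain a bracket,
and set $\ell=\Delta$.
\item[Step 1: First deformation.] Set $j=0$ and evaluate the model $T$ of degree
$q$ at an end $a$ of the bracket. Prolong the bracket by a length $\rho$ along
each of its descent curves (or by the whole curve, if shorter). Deform this path
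with parameters $(3\epsilon/4,\rho)$. If a trajectory contains a point with
$\|\nabla T\|<3\epsilon/4$ and $T>\ell-D_0$, return that point. Otherwise call the
deformed path $\Gamma_0$.
\item[Step 2: Deformation at scale $j$.] Deform $\Gamma_j$ with parameters
$(32D_j/R_j,R_j)$.
\item[Step 3: Search for a shortcut.] Select at most $35$ points along the
deformed path, including its ends, such that consecutive points are either linked
or bound an arc on which $T\le\ell-D_{j+1}$. Sign them, and choose two consecutive
ones with opposite signs. If they are linked, bisect the linking path to obtain a
bracket. Otherwise let $\Gamma_{j+1}$ be the arc between them, increment $j$ and
go to Step~2.
\item[Step 4: Level update.] Replace $\ell$ by $\ell-D_j/4$ and go to Step~1.
\end{description}}

\section{Evaluation complexity for the {\sf MP$p$-BS} algorithm}\label{s-upper}

\lthm{upper}{Suppose that AS.1--AS.3 hold in an arbitrary Banach space. Then the
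{\sf MP$p$-BS} algorithm is well defined and returns an $\epsilon$-pass after
\[
\calO\big(N\,[N_0+\log(1+\lambda/\rho)]\big)
\]
evaluations. In particular, $\calO(\epsilon^{-2(p+\beta)/(p+\beta-1)})$
evaluations suffice under AS.1 and AS.2 if $p\le3$, and
$\calO(\epsilon^{-7/3-1/p})$ suffice if $p\ge3$ and
$f\in\calC^{3,1}\cap\calC^{p,1}$.}

\begin{pf}
Assume that Step~1 starts with a bracket of level $\ell\le\Delta$. Then
$\ell\ge0$ by \eqref{cross}. We show that each $\Gamma_j$ is a crossing path with
\begin{equation}\label{inv}
\Gamma_j\subset\calB(a,R_j)\cap\{T\le\ell-D_j\},
\end{equation}
and that Step~4 receives a bracket of level $\ell-D_j/4$.

\emph{Step 1.} The prolonged path lies in $\calB(a,2\rho)$ and satisfies
$f\le\ell$, hence $T\le\ell+D_0/4$. At its ends $f\le\ell-2D_0$, since $\ell\ge0$
and $\rho\le1$. The trajectories stay in $\calB(a,R_0)$. By \eqref{errors}, $f$
decreases along them at rate at least $3\epsilon/8-\epsilon/96\ge\epsilon/4$. A
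returned point satisfies \eqref{pass}, again by \eqref{errors}. Along a trajectory
with $\|\nabla T\|\ge3\epsilon/4$ throughout, $T$ decreases by at least $3D_0$.
Thus \eqref{inv} holds for $j=0$ if no point is returned.

\emph{Step 2.} The trajectories stay in $\calB(a,R_{j+1})$, and $f$ decreases
along them at rate at least $15D_j/R_j\ge\epsilon/4$. At the ends of $\Gamma_j$ we
have $f\le\ell-3D_j/4$. A one-point bracket arising in Step~1 or Step~2 therefore
has the required level.

\emph{Step 3.} Call a point of the deformed path \emph{shallow} if
$T>\ell-17D_j$ there. Along its trajectory $T$ has decreased by less than $16D_j$.
This trajectory thus contains a point $w\in\calB(a,2R_j)$ with
\[
T(w)\le\ell-D_j\quad\mbox{and}\quad\|\nabla T(w)\|<32D_j/R_j.
\]
Apply Lemma~\ref{nine} to $(T-\ell)/D_j$ and nine such points $w$, and add two
pieces of trajectories. It follows that, among any nine shallow points, two are
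linked.

Subdivide the deformed path by a finite list of points, so finely that consecutive
points are linked and $T$ varies by at most $D_j$ on each arc. Traverse the list
in rounds. If the current point is shallow, jump to the last point of the list
linked to it. If not, jump to the end of its run of consecutive non-shallow
points. The arc covered by this second kind of jump satisfies $T\le\ell-D_{j+1}$.
End the round by moving to the next point of the list, if there is one.

The shallow points at which rounds begin are pairwise unlinked, so there are at
most eight of them. Every other round is the last one or is followed by a round
beginning at a shallow point. There are thus at most $17$ rounds, and the points
visited form the required selection. A linking path lies in
$\calB(a,\kappa_1R_j)$, so $f\le\ell-D_j/4$ on it by \eqref{errors}. If an arc is
chosen instead, it satisfies \eqref{inv} for $j+1$.

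\emph{Counting.} By \eqref{cross}, \eqref{errors} and \eqref{inv}, we have
$3D_j/4\le\ell$, so the loop on $j$ is finite. An iteration reaching Step~4 with
index $j$ uses one model and $\calO(j+1)$ signings, and it lowers $\ell$ by
$16^jD_0/4$. As $\ell$ stays in $[0,\Delta]$, all iterations together use
$\calO(\Delta/D_0)=\calO(N_0)$ signings. Step~0 uses
$\calO(1+\log(1+\lambda/\rho))$ more, and Lemma~\ref{descent} concludes the proof.
\end{pf}

\section{Loss of mesh independence for $p\ge4$}\label{s-mesh}

In our lower bounds, $Y$, $\gamma$ and $\Delta$ are fixed and $f$ is random. An
algorithm may be randomized, may evaluate $f$ anywhere, and receives derivatives
of all orders.

The examples are built in $\R^d$ and transferred as follows. If $\calV$ is
infinite-dimensional, Dvoretzky's theorem \cite{Dv} gives a subspace of its dual
that is $2$-isomorphic to $\R^d$. Equivalently, there is a linear map
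$Q:\calV\to\R^d$ with
\begin{equation}\label{dvor}
\|Q\|\le1\quad\mbox{and}\quad\|Q^*z\|\ge\tfrac12\|z\|\quad(z\in\R^d).
\end{equation}
Passing from $F$ to $F\circ Q$ does not increase derivative bounds or H\"older
constants, and it divides gradient norms by at most two. Every polygon in $\R^d$
lifts, side by side, to a polygon at most three times longer. An evaluation of
$F\circ Q$ can be simulated by one of $F$.

\lthm{mesh}{Fix $p\ge4$, $\beta$, $L$ and $\Delta$. There are
$c,\epsilon_0,\lambda_0>0$ with the following property. For all large $d$, there
is a random $f$ on $\R^d$, satisfying AS.1 and AS.2 with $\lambda\le\lambda_0$, for
which no algorithm using at most $c\,d/\log d$ evaluations finds an
$\epsilon_0$-pass with probability above $\frac12$. Consequently, AS.1 and AS.2
imply no evaluation bound in any infinite-dimensional Banach space.}

\begin{pf}
The construction uses angle doubling, as in Nesterov's Chebyshev--Rosenbrock
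function \cite{GO}, and random Fourier features \cite{RR}. Here $C$ denotes
absolute constants.

\emph{A long curve.} Let $n$ be large, and set
$v(\vartheta)=(e^{\im2^k\vartheta})_{k=0}^n\in\R^{2n+2}$, so that
$\|v'\|\le2^{n+1}$. Let $M=2^{n+10}$ and $\vartheta_j=2\pi j/M$ for
$-M/2<j\le M/2$. Call two indices \emph{distant} if their distance modulo $M$ is
at least $400$. Some $2^k(\vartheta_j-\vartheta_l)$ with $k\le n$ is then at
distance at least $\pi/2$ from $2\pi\mathbb Z$, so
$\|v(\vartheta_j)-v(\vartheta_l)\|\ge1$.

Take $D=Cn$ independent standard Gaussian vectors $g_k$ and define
\[
Z(\vartheta)=D^{-1/2}\big(e^{\im\pd{g_k,v(\vartheta)}}\big)_{k=1}^D,\qquad
z_j=Z(\vartheta_j).
\]
For distant indices, $\|z_j-z_l\|^2$ is an average of $D$ independent variables in
$[0,4]$ with mean at least $2-2e^{-1/2}>\frac34$. By Hoeffding's inequality and the
standard bound on Gaussian matrices, we can fix the $g_k$ so that their matrix has
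norm at most $3\sqrt D$ and $\|z_j-z_l\|\ge0.7$ for all distant indices. Then
$\|Z(\vartheta)-z_j\|\le0.02$ when $\vartheta_j$ is a grid point nearest to
$\vartheta$.

Put $\vartheta(s)=2\arctan s$. The number $e^{\im\vartheta(s)}$ is the solution
$u_0$ of $(1-\im s)u_0=1+\im s$, and $n$ squarings then give $v$. Replacing each
$e^{\im\alpha}$ in $Z$ by $(1+\im\alpha2^{-l})^{2^l}$ changes $Z$ by at most $0.01$
for some $l=\calO(\log n)$, because $|\alpha|=\calO(n)$. We obtain a triangular
system of quadratic equations $r(s,u)=0$ in $\calO(n\log n)$ unknowns. Its solution
$u(s)$ is bounded and satisfies $\|\Pi u(s)-Z(\vartheta(s))\|\le0.01$ for a linear
map $\Pi$.

\emph{The functional.} Let $A\ge800$ be a large absolute constant. Choose $j_*$
uniformly among the indices with $A|\vartheta_{j_*}|\le\frac12$. Set $c_j=1$ for
$j>j_*$ and $c_j=-1$ otherwise. Let $b\in[0,1]$ be a smooth radial function with a
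fixed profile, equal to $1$ on $\calB(0,0.1)$ and supported in $\calB(0,0.3)$.
Define $\phi(z)=\sum_jc_jb(z-z_j)$. At most $800$ terms matter near any point, so
the derivatives of $\phi$ are bounded independently of $n$.

Let $\theta$ be smooth and constant near $\pm\infty$, with $0\le\theta'\le1$ and
$\theta(y)=y$ for $|y|\le6A$. With $\psi=A\vartheta(s)+\phi(z)$, set
\[
F(s,t,y,z,u)=A(t-1)^2+\tfrac12y^2-\theta(y)\psi+K\|\hat r\|^2,\qquad
\hat r=\big(r(s,u),\,z-t\Pi u\big).
\]
All terms except $\theta(y)\psi$ are polynomials of degree at most four. Since
$p\ge4$, the H\"older constant of $\nabla^pF$ is bounded independently of $n$ and
$K$. This remains true if we use $\mu u$ instead of $u$ as the variable, for any
$\mu\in(0,1]$.

We have $F\ge0$ on $\{y=0\}$. On the curve $(s,0,s,0,u(s))$, $|s|\le1$, we have
$F\le A$, and $F<0$ at its ends. For small $\mu$ this curve has length at most
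$3$. A fine inscribed polygon therefore gives AS.2 with $Y=y$ and $\Delta=2A$.

\emph{Its passes.} Suppose that $\|\nabla F\|\le0.01$ and $-0.01\le F\le2A$. The
upper bound implies that $t$ is bounded and that $\hat r\to0$ as $K\to\infty$,
uniformly. The Jacobian of $\hat r$ in $(u,z)$ is block triangular, and its inverse
is then bounded independently of $K$ and $s$. The gradient bound thus gives
$\|\hat r\|=\calO(1/K)$ for fixed $n$. By taking $K$ large, we make both
$K\|\hat r\|^2$ and $\|z-t\Pi u(s)\|$ as small as we wish.

Since $|\psi|\le5A$, the derivative in $y$ gives $|y|\le6A$ and
$|y-\psi|\le0.01$. Moving $(t,z)$ in the direction $(1,\Pi u)$ leaves $\hat r$
unchanged, so $A|t-1|\le C(1+|\psi|)$. Hence
\[
-0.01\le F\le C(1+\psi^2)/A+0.01-\tfrac12\psi^2.
\]
For large $A$, this gives $|\psi|\le\frac14$ and $\|z-z_j\|\le0.1$, where
$\vartheta_j$ is nearest to $\vartheta(s)$. Moreover $|\vartheta(s)|<2$, because
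$|\phi|\le800$. If $j>j_*+400$, then $\phi(z)\ge1$ and $A\vartheta(s)\ge-\frac12$,
contradicting $|\psi|\le\frac14$. The case $j<j_*-400$ is symmetric. A pass
therefore determines $j_*$ up to $801$ possibilities.

\emph{Counting.} An evaluation depends on $j_*$ only through at most $800$ of the
monotone signs $c_j$, so it has at most $801$ possible outcomes. After $k$
evaluations, the probability of success is at most $CA\,801^{k+1}/M$. Success
probability $\frac12$ thus requires $k=\Omega(n)$, in dimension $\calO(n\log n)$.
Finally, take $f=\frac{\Delta}{2A}F(\cdot/\omega)$, with $\omega$ a constant large
enough for AS.1, and add unused variables to reach dimension $d$. The last
assertion follows from \eqref{dvor}.
\end{pf}

This dependence on the dimension is sharp up to the logarithm.

\lthm{meshup}{Suppose that AS.1 and AS.2 hold in $\R^d$, with $p\ge4$. Then
$\calO\big(N[dN+\log(1+\lambda/\rho)]\big)$ evaluations suffice to find an
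$\epsilon$-pass, where $\rho$ is defined with $(q,\nu,L_0)=(p,\beta,L)$.}

\begin{pf}
Steps~0 and 1 use \eqref{errors} only for $j=0$, so they remain valid with $q=p$.
The path $\Gamma_0$ lifts to the set of $(x,s_1,s_2)$ such that
\[
\big(T(x)+\omega s_1^2-\ell+D_0\big)^2+\big(\|x-a\|^2+s_2^2-R_0^2\big)^2=0,
\]
which lies in a ball of radius $2R_0$ for large $\omega$. By \cite{DK}, a connected
component of the zero set of a polynomial of degree $k$ on $\R^n$, contained in a
ball of radius $r$, has geodesic diameter at most $r(Ck)^n$, with $C$ absolute. The
ends of $\Gamma_0$ are thus joined in $\calB(a,R_0)\cap\{T\le\ell-D_0\}$ by a path
of length $2^{\calO(d)}\rho$. Bisecting it gives a bracket of level $\ell-D_0/4$
after $\calO(d)$ signings, and $\calO(N)$ such iterations suffice.
\end{pf}

\section{A matching lower bound}\label{s-lower}

We now prove that the product $N_0N$ in Theorem~\ref{upper} cannot be avoided.

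\lthm{lower}{Let $p\ge3$. There are $c,\epsilon_0>0$, depending only on $p$, with
the following property. For every infinite-dimensional Banach space and every
$\epsilon\le\epsilon_0$, there is a random $C^\infty$ functional $f$ such that
\begin{itemize}
\item[(i)] $\|\nabla^kf(x)\|\le1$ for all $x$ and $1\le k\le p+1$;
\item[(ii)] AS.2 holds with $\Delta=1$, a linear $Y$, and a path made of two
segments of length $\calO(\epsilon^{-1/3})$;
\item[(iii)] no algorithm using at most $c\,\epsilon^{-7/3-1/p}$ evaluations finds
an $\epsilon$-pass with probability above $\frac12$.
\end{itemize}}

The proof forces a binary search among $2^m$ cells, with $m$ of order
$\epsilon^{-4/3}$, in which each comparison costs about $\epsilon^{-(p+1)/p}$
evaluations. The main task is to create that many cells without creating unwanted
first-order points.

\subsection{A functional whose first-order points select a cell}

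Consider the tree of closed dyadic subintervals of $[0,1]$, down to depth $m$. The
children of an interval are its two halves. The $2^m$ intervals of depth $m$ are
the \emph{cells}, numbered from left to right. Below each cell we attach a
\emph{tail}, which is a chain of $m$ further nodes carrying the same interval. We
write $I_v$ for the interval of node $v$. Two nodes \emph{conflict}, written
$u\sim v$, if $I_u\cap I_v=\emptyset$.

Each node other than the root has a real variable $x_v$, and $x_v=1$ at the root.
Let $M_j$ be the average of $x$ on the tail of cell $j$. Let $r_v$ be one minus the
sum of $x$ over the children of $v$, with $r_v=0$ if $v$ has no child. Put
$R=m^{1/4}$ and
\[
B_u=\sum_{v\sim u}x_v^2,\quad t_u=\frac{B_u}{R^2},\quad
\chi(t)=1-S(t-2),\quad\sigma(t)=S(t-1)+3S(t-2).
\]
Conflicts are penalized by
\[
E(x)=\sum_{\{u,v\}:\,u\sim v}x_u^2x_v^2\,\chi(t_u)\chi(t_v)
+R^2\sum_ux_u^2\,\sigma(t_u).
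\]
This is the quartic form $\sum x_u^2x_v^2$, truncated to control its lower
derivatives. For a small $a>0$, let $\delta=a^{7/4}$, $K=a^{-13/4}$ and
$W(x)=\int_0^xs(s-a)(s-1)\,ds$, and define
\begin{equation}\label{P}
P(x)=\sum_{v\ne{\rm root}}W(x_v)+\frac\delta2\sum_vx_v^2r_v^2+\frac K2E(x).
\end{equation}
Each variable has wells at $0$ and $1$. The middle term makes a node at $1$ push
its children over the low barrier at $a$.

Call $v$ \emph{big} if $|x_v|\ge a/4$. Call it \emph{light} if $t_v\le2$, and
\emph{heavy} otherwise. With $\tilde B_u=\sum_{v\sim u}x_v^2\chi(t_v)$, we have
$\partial_wE=2x_wb_w$, where
\[
b_w=\chi(t_w)\tilde B_w+R^2\sigma(t_w)
+\sum_{u\sim w}x_u^2\big[S'(t_u-1)+S'(t_u-2)(3-\tilde B_u/R^2)\big].
\]
The bracket is nonnegative, since $\tilde B_u/R^2\le t_u\le3$ on the support of
$S'(t_u-2)$. Hence $E\le\sum_wx_w^2b_w$ and
\begin{equation}\label{b}
b_w=\calO(B_w),\qquad b_w\ge R^2\ \mbox{ if $w$ is heavy},\qquad
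b_w\ge\!\!\sum_{u\sim w,\ u\ {\rm light}}\!\!x_u^2\ \mbox{ if $w$ is light}.
\end{equation}

\llem{smooth}{Fix $C_1>0$. If $a$ is small enough, then, for all $m$ and $x$,
\begin{equation}\label{coerc}
P(x)\ge-6m+\frac a8\sum_{v\ne{\rm root}}(x_v^2+x_v^4)+\frac K4E(x).
\end{equation}
Moreover, $\|\nabla^kP(x)\|=\calO(R^{4-k})$ for each $k\ge1$ whenever
$P(x)\le C_1m$, with constants independent of $m$.}

\begin{pf}
The quantity $W(x_v)-\frac a8(x_v^2+x_v^4)$ is at least $-\min[1,x_v^2]$, and it is
nonnegative unless $v$ is big. For a heavy node, this loss is covered by its term
in the second sum of $KE/4$. At each depth containing a big light node, fix one,
say $v$. All but three nodes $u$ of that depth conflict with $v$, and the loss of
each light one is covered by $Kx_u^2x_v^2/4\ge x_u^2$. As there are $2m$ depths,
\eqref{coerc} follows.

Now let $P(x)\le C_1m$. Then $\sum(x_v^2+x_v^4)=\calO(R^4)$, so
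$\max|x_v|=\calO(R)$. Also $E\le R^4/2$ if $a$ is small. The first two sums in
\eqref{P} consist of quartic polynomials in at most three variables, and each
variable occurs in at most three of them. All but the root term vanish to second
order at the origin. The required bounds follow for these sums.

Consider $E$. The heavy nodes satisfy $\sum x_u^2\le E/R^2\le R^2/2$. Hence, for a
light node with $t_u\ge1$, the light nodes contribute at least $R^2/2$ to $B_u$.
Using the first sum in $E$, we deduce that $\sum_{t_u\ge1}x_u^2\le3R^2$. Since
$\|\nabla B_u\|=2\sqrt{B_u}$, the $k$-th derivatives of $\chi(t_u)$ and
$\sigma(t_u)$ in $x$ are $\calO(R^{-k})$. Leibniz's rule now gives the bound for
the second sum in $E$.

In the first sum, only pairs with $t_u,t_v\le3$ contribute to a derivative. Summing
over these pairs, we have, for a unit vector $h$,
\[
\sum x_u^2x_v^2\le E+3R^2\cdot\tfrac12R^2,\qquad\sum h_u^2x_v^2\le3R^2,\qquad
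\sum h_u^2h_v^2\le1.
\]
By the Cauchy--Schwarz inequality, the $i$-th derivatives of the monomials
$x_u^2x_v^2$ along $h$ have absolute sum $\calO(R^{4-i})$. Leibniz's rule completes
the proof.
\end{pf}

The next lemma is the core of the construction. It allows external forces on the
tails.

\llem{select}{There is an absolute constant $C_0$ such that, for each
$\Lambda_1\ge1$, the following holds for all small enough $a$ and all $m$. Suppose
that $\|\nabla P(x)-\varphi\|\le a^4$, where
\begin{itemize}
\item $|\varphi_v|\le\Lambda_1$ for all $v$, and $\varphi$ is constant on each tail;
\item $\varphi$ is supported on the tails with $\frac14<M_j<\frac34$;
\item $\varphi\ge0$ if at most two cells have $M_j>\frac14$.
\end{itemize}
Then the cells with $M_j>\frac14$ are a single cell or two adjacent cells, one of
them has $M_j\ge\frac34$, and $P(x)\le C_0m$.}

\begin{pf}
Implied constants depend only on $\Lambda_1$. For each node $w$ with parent $v$,
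\begin{equation}\label{eq}
x_w\big[(x_w-a)(x_w-1)+\delta r_w^2+Kb_w\big]=\delta x_v^2r_v+\varphi_w+e_w,
\qquad\|e\|\le a^4.
\end{equation}
If $w$ is not big, the bracket is at least $a/2+Kb_w$.

\emph{1. Big nodes do not conflict.} If $X=\max|x_w|>1$, then \eqref{eq} gives
\begin{equation}\label{X}
X(X-1)^2\le3\delta X^3+\max|\varphi_w|+1,
\end{equation}
so $X=\calO(1)$. For a big node, \eqref{eq} then gives $Kb_w=\calO(1/a)$, and so
$b_w<a^2/16$. By \eqref{b}, big nodes are light and no two of them conflict. Their
intervals, including that of the root, therefore have a nonempty intersection $J$,
which is a point or a dyadic interval. A tail with $M_j>\frac14$ contains a big
node. This proves the first assertion. It also shows that $\varphi\ge0$, and that
$\varphi_w=0$ unless $I_w\supseteq J$.

\emph{2. Nodes that miss $J$ are negligible.} Let
$\calN=\{u\mid I_u\cap J=\emptyset\}$. Each $u\in\calN$ conflicts with a big node,
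so $u$ is not big and $b_u\ge a^2/16$. If $v$ is its parent, then
\begin{equation}\label{blocked}
|x_u|\le\frac{\calO(\delta)x_v^2+|e_u|}{Kb_u}.
\end{equation}
List by increasing depth the nodes $u_1,u_2,\dots$ of $\calN$ that lie to the left
of $J$ and whose parents $v_1,v_2,\dots$ are not in $\calN$. Then $u_i$ is the left
half of $v_i$, and $\min J\in I_{v_i}\setminus I_{u_i}$. There are thus at most $m$
such nodes, and $v_{i+1}$ is contained in the right half of $v_i$. It follows that
$u_i\sim v_l$ for all $l\ge i+2$.

A heavy $v_l$ has $|x_{v_l}|=\calO(R^{-2})$ by \eqref{eq}. The heavy nodes
therefore contribute $\calO(1)$ to $s_i=\sum_{l\ge i}x_{v_l}^2$, and \eqref{b}
gives
\[
b_{u_i}\ge\min\big[R^2,\max(a^2/16,\,s_i-\calO(1))\big].
\]
Using $R^4=m$ and $\sum_i(s_i-s_{i+1})(1+s_i)^{-2}\le1$, we obtain
\[
\sum_i\frac{x_{v_i}^4}{b_{u_i}^2}
\le\calO(a^{-4})\sum_ix_{v_i}^2\big[R^{-4}+(1+s_i)^{-2}\big]=\calO(a^{-4}).
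\]
The same holds to the right of $J$. Every other node of $\calN$ has its parent in
$\calN$. Taking Euclidean norms in \eqref{blocked}, and noting that
$\delta/(Ka^2)=a^3$, we find $\|x_\calN\|\le\calO(a^3)(1+\|x_\calN\|)$. Hence
$\|x_\calN\|=\calO(a^3)$ and $K\|x_\calN\|^2=\calO(\delta)$.

\emph{3. A dichotomy.} A node with $I_w\supseteq J$ conflicts only with nodes of
$\calN$. For such a node, \eqref{b} and \eqref{eq} give
\begin{equation}\label{free}
Kb_w=\calO(\delta)\quad\mbox{and}\quad
x_w(x_w-a)(x_w-1)=\varphi_w+\calO(\delta).
\end{equation}
This applies to all big nodes. As $\varphi\ge0$, every node either satisfies
$|x_w|=\calO(\sqrt\delta)$ or is \emph{on}, meaning that $x_w\ge1-\calO(\delta)$.
If $w$ is on and $\varphi_w=0$, then $x_w=1+\calO(\delta)$.

Call $v$ a \emph{front} if it is on, has children, and none of them is on. For a
child $w$ of a front, the right-hand side of \eqref{eq} is at least $\delta/2$.
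This is incompatible with $Kb_w=\calO(\delta)$. Indeed, the left-hand side would
be nonpositive for $x_w\le0$, and at most $x_w(2a-x_w/2)\le2a^2<\delta/2$ for
$0\le x_w\le\frac12$.

\emph{4. There is no front.} Suppose that $v$ is a front. By part~3, no child of
$v$ contains $J$, although $J\subseteq I_v$. Hence $v$ has depth less than $m$ and
$J=I_v$. In particular, the front is unique, every big node is $v$ or an ancestor
of $v$, and $\varphi=0$. Starting at the root and following children that are on,
we must reach $v$. All ancestors of $v$ are therefore on.

Let $\calR$ be the set of nodes outside $\calN$ other than $v$, its ancestors and
its children. These nodes are not big. We bound the term $\delta x_{v'}^2r_{v'}$
in \eqref{eq} for $u\in\calR$ with parent $v'$. There are three cases.
\begin{itemize}
\item If $v'\in\calR$, this term is $\calO(\delta|x_{v'}|)$.
\item If $u$ is one of the at most four grandchildren of $v$, it is
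$\calO(\delta a^2)$.
\item Otherwise $v'$ is a proper ancestor of $v$, and $I_u$ touches an end of $J$.
There are at most two such $u$. The sibling of $u$ has value $1+\calO(\delta)$, so
the term is $\calO(\delta^2+\delta|x_u|)$.
\end{itemize}
Thus $\frac a2\|x_\calR\|\le\calO(\delta^2)+\calO(\delta)\|x_\calR\|$. This gives
$\|x_\calR\|=\calO(a^{5/2})$ and $K\|x_\calR\|^2=\calO(\delta)$. A child $w$ of $v$
conflicts only with nodes of $\calN\cup\calR$, since the two halves of $I_v$ meet.
So $Kb_w=\calO(\delta)$, which contradicts part~3.

\emph{5. Conclusion.} As there is no front, a whole branch is on, including its
tail. That tail has $M_j\ge\frac34$.

If $\varphi>1$ on some tail, then \eqref{free} gives $x_w>1$ on all of it, which
contradicts the assumption on the support of $\varphi$. Hence $\varphi\le1$, and
$X\le3$ by \eqref{X}. Since $J$ lies in a cell, at most three nodes of each depth
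are outside $\calN$, so $\|x\|^2\le55m$. The first two sums in \eqref{P} are then
bounded by an absolute multiple of $m$. So is $KE\le K\sum x_w^2b_w$, as is seen by
multiplying \eqref{eq} by $x_w$ and summing.
\end{pf}

\subsection{Proof of Theorem~\ref{lower}}

We hide a sign behind each cell, using the randomly rotated chains of Carmon,
Duchi, Hinder and Sidford \cite{CDHS}.

\medskip\noindent\emph{The functional.}
Choose $j_*$ uniformly in $\{2,\dots,2^m-1\}$. Set $c_j=1$ for $j>j_*$ and
$c_j=-1$ otherwise. Independently, choose a uniformly random orthonormal family
$(u_{j,i})$ in $\R^d$, with $1\le j\le2^m$ and $1\le i\le2n$. For $z\in\R^d$, write
$z_{j,i}=\pd{u_{j,i},z}$ and $z_{j,0}=2$.

Let $\Phi\ge0$ be smooth and constant near $\pm\infty$, with $0\le\Phi'\le4$ and
$\Phi'=4$ on $[-1,2]$. Let $\Lambda$ be a large absolute constant. Let $\theta$ be
smooth, zero on $(-\infty,-2]$ and constant on $[2\Lambda+2,\infty)$, with
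$0\le\theta'\le\Lambda$ and $\theta'=\Lambda$ on $[-1,2\Lambda+1]$. Define
\[
A_j(z)=\frac1n\sum_{i=1}^{2n}S(z_{j,i-1}-1)\Phi(z_{j,i}),\qquad
G_j(z)=\frac1n\sum_{i=n+1}^{2n}S(z_{j,i}-1),
\]
except that $G_j=1$ for the first and last cells. Finally, set
\begin{align*}
w_j(x)&=S(4M_j-2)\,S\Big(3-\sum_lS(4M_l-1)\Big),\\
H(x,z,y)&=\sum_jw_j(x)\big[A_j(z)+\theta(c_jy)G_j(z)\big],\\
F(x,z,y)&=\frac{P(x)}m+\frac{\|z\|^2}{2n}+\frac{y^2}2-H(x,z,y)+\frac{\Lambda^2}4.
\end{align*}
Call cell $j$ \emph{active} at $x$ if $M_j\ge\frac12$ and at most three cells have
this property. The weights of all other cells vanish near $x$. Consequently $H$ and
its partial derivatives in the $M_j$ are bounded by a constant $\Lambda_1$ that
depends only on $\Lambda$. We fix $a$ so that Lemmas~\ref{smooth} and \ref{select}
hold with this $\Lambda_1$ and with $C_1=3\Lambda^2+\Lambda_1$.

\medskip\noindent\emph{Geometry.}
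On $\{y=0\}$ we have $F\ge\Lambda^2/4-6-6\max\Phi-6\Lambda\ge0$. Let $x^-$ and
$x^+$ be the indicator vectors of the branches through the first and last cells.
Consider the two segments joining the origin to $(x^\pm,0,\pm\Lambda)$. On them
$E=0$ and $P\le m$, so $F\le1+3\Lambda^2/4\le\Lambda^2$. At their far ends
$H\ge\theta(\Lambda)\ge\Lambda^2$, so $F<0$.

\medskip\noindent\emph{Smoothness.}
Let $\Theta$ be smooth and nondecreasing, equal to the identity on
$(-\infty,2\Lambda^2]$ and constant on $[3\Lambda^2,\infty)$. With
$h=n^{-1/(p+1)}$, put
\[
\hat F(\xi,\zeta,y)=\Theta\big(F(R\xi,\zeta/h,y)\big).
\]
Where $F\le3\Lambda^2$, we have $P\le C_1m$, $\|z\|^2\le2(C_1+6)n$ and
$y=\calO(1)$. We check that, there, each ingredient of $F$ has bounded derivatives
of orders $1$ to $p+1$ in the new variables.

For $P(R\xi)/m$ this is Lemma~\ref{smooth}. Each $M_j$ is a linear form in $\xi$ of
norm at most one, and $\sum M_j^2\le\|x\|^2/m=\calO(1)$ by \eqref{coerc}. Only
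$\calO(1)$ terms thus matter in the sum defining $w_j$, whose derivatives are
therefore bounded. As functions of $z$, the terms $A_j$, $G_j$ and
$\|z\|^2/(2n)$ have gradients $\calO(n^{-1/2})$ and higher derivatives
$\calO(1/n)$. This suffices, since $h^{-1}\le\sqrt n$ and $h^{-k}\le n$ for
$k\le p+1$.

The derivatives of $\hat F$ up to order $p+1$ are thus bounded independently of
$m$, $n$ and $d$. With $Q$ as in \eqref{dvor} and a large constant $\omega$, the
functional $f=\Lambda^{-2}\hat F(Q\,\cdot/\omega)$ satisfies (i). Set
\[
\epsilon_1=2\omega\Lambda^2\epsilon,\qquad
m=\lfloor(a^4/\epsilon_1)^{4/3}\rfloor,\qquad
n=\lfloor\epsilon_1^{-(p+1)/p}\rfloor.
\]
The two segments have length $\calO(\sqrt m/R)=\calO(\epsilon^{-1/3})$, so (ii)
holds as well.

\medskip\noindent\emph{Location of the passes.}
For small $\epsilon$, an $\epsilon$-pass of $f$ gives a point $(x,z,y)$ with
\[
F\ge-1,\qquad\|m\nabla_xF\|\le a^4,\qquad\|n\nabla_zF\|\le1,\qquad
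|\partial_yF|\le1.
\]
Lemma~\ref{select} applies with $\varphi=m\nabla_xH$. Indeed, if at most two cells
have $M_j>\frac14$, the second factor of $w_j$ equals one and has zero gradient, so
that $\varphi\ge0$. Hence $P\le C_0m$, some weight equals one, and at most one
other weight, that of an adjacent cell, is nonzero.

Next, we have
\[
n\,\partial F/\partial z_{j,i}
=z_{j,i}-w_j\big[S(z_{j,i-1}-1)\Phi'(z_{j,i})+S'(z_{j,i}-1)\,\eta_{j,i}\big]
\]
for some $\eta_{j,i}\ge0$. Thus $-1\le z_{j,i}\le5$. The component of $z$
orthogonal to the chains of nonzero weight has norm at most one, so
$\|z\|^2/(2n)\le51$. If $w_j=1$, induction on $i$ gives $z_{j,i}>2$ for all
$i\ge1$, and so $G_j=1$.

Suppose that all cells with $w_jG_j>0$ have the same sign, say $+1$, and put
$g=\sum w_jG_j\in[1,2]$. Then $|y-g\theta'(y)|\le1$. This implies
$y\in[-1,2\Lambda+1]$, and hence $|y-g\Lambda|\le1$. As $\theta(y)\ge\Lambda y$ on
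this interval,
\[
F\le C_0+51+\tfrac12y^2-g\Lambda y+\tfrac14\Lambda^2
\le C_0+52-\tfrac14\Lambda^2.
\]
This is less than $-1$ for large $\Lambda$, because $C_0$ is absolute, and we have
a contradiction. Two adjacent cells with opposite signs therefore have
$w_jG_j>0$. In particular,
\begin{equation}\label{need}
z_{j_*,i}>1\ \mbox{ for some }i>n\ \mbox{ at every $\epsilon$-pass}.
\end{equation}

\medskip\noindent\emph{Counting evaluations.}
Fix the random seed of the algorithm, and treat its output as the last of $k$
evaluation points. Points with $\|z\|^2>2(C_1+6)n$ may be ignored. They are not
passes, and $\hat F$ equals a known constant near them.

Consider a simulated run that keeps a counter $k_j$ for each cell, initially zero.
At each evaluation, increment $k_j$ for every active cell, up to $2n$, and reveal
$u_{j,k_j}$. Reveal $c_j$ as soon as $k_j>n$. Answer with the derivatives of the
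function obtained by replacing all unrevealed coordinates $z_{j,i}$ by zero in $H$.
These answers depend only on revealed data, the signs of the first and last cells
being known.

Given the past of the simulated run, each unrevealed $u_{j,i}$ is uniform on the
unit sphere of a subspace of dimension at least $d-2^{m+1}n$. By Chebyshev's
inequality, $|z_{j,i}|\ge1$ at the next point with probability at most
$2(C_1+6)n/(d-2^{m+1}n)$. Let $k\le mn/6$, and take $d$ large. With probability at
least $\frac34$, every coordinate still unrevealed before an evaluation then
satisfies $|z_{j,i}|<1$ at that evaluation. On this event, the simulated and true
functions agree near each evaluation point, so the two runs coincide. By
\eqref{need}, success then requires that $c_{j_*}$ be revealed.

At most three cells are active at a time, so at most $3k/n\le m/2$ signs are
revealed. For a fixed family $(u_{j,i})$, the cells whose signs are revealed are
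chosen by a binary decision tree of depth at most $m/2$. Fewer than $2^{m/2}$ cells
occur in this tree. The probability of success is therefore at most
\[
\frac14+\frac{2^{m/2}}{2^m-2}\le\frac12
\]
for small $\epsilon$. Since $mn$ is of order $\epsilon^{-7/3-1/p}$, this proves
(iii). \hfill$\Box$

\section{Discussion}\label{s-disc}

Under the smoothness assumption of \cite{GJT}, the complexity of minimization is
mesh independent for every model degree. We have shown that the complexity of
finding a mountain pass is mesh independent exactly up to degree three. If the
intermediate derivatives are also bounded, the optimal cost for $p\ge3$ is a
product of two factors. One must decide about $\epsilon^{-4/3}$ times on which side
of the barrier a descent curve ends, and each decision costs as much as a
minimization. Derivatives of order above three reduce only the second factor. The
optimal exponent therefore tends to $7/3$ as $p$ grows, while that of minimization
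tends to one. No smoothness of the norm is needed.

Several questions remain open. Our bounds count evaluations only, and we make no
claim on the arithmetic cost of deforming paths on a cubic model. The constant in
Lemma~\ref{nine} comes from a compactness argument, and a practical method would
need explicit shortcuts. Condition \eqref{pass} does not identify the lowest pass
or prescribe a Morse index. Finally, we have proved sharpness in $\epsilon$ only
for $\beta=1$ and $p\ge3$, and a factor $\log d$ separates Theorems~\ref{mesh} and
\ref{meshup}.

\end{document}
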